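# Global convergence of BP algorithm for product unit neural networks with Boolean inputs and separated targets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Product unit neural networks with exponential weights (PUNNs) are usually trained with the help of global search, because local minima are thought to trap the back-propagation (BP) algorithm. We prove that BP alone reaches a global minimum on a natural class of problems, and we show what random restarts contribute.

The network has $N$ Boolean inputs, $M\le N^{1/10}$ product units and a linear output node. It is trained, with a polynomially small constant learning rate, on the complete noise-free table of a target made of $K\le M$ well-separated product units. The target has coefficients of order one, and its exponents are either generic or all integers. From uniformly random initial exponents, with probability tending to one as $N\to\infty$, the weights converge to a point of zero error, even if $M=K$. A fixed small error is first reached after $4^{N+o(N)}$ epochs. For fixed $M$, restarts reduce the expected cost to at most $\Lambda_K^{N+o(N)}$ epochs, with an explicit $\Lambda_K<4$. For $K=1$, which includes the $N$-parity problem, $\Lambda_1=2$, and no restart schedule fixed in advance has a smaller exponential rate.

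*MSC:* 68T07; 68Q32; 90C26

*Keywords:* Neural network; Product unit; Back-propagation algorithm; Global convergence; Random restarts; Parity problem

## 1. Introduction

A product unit, introduced by Durbin and Rumelhart [3], multiplies trainable powers of its inputs. One such unit represents the parity of any number of bits. Training is considered difficult, however, and the difficulty is commonly attributed to local minima [8]. Genetic algorithms [6], particle swarms [5] and BP with random restarts [8] have therefore been used in place of plain BP.

Zhang, Wu, Chen and Xiong [15] analysed BP for PUNNs in order to support the restart strategy. Assuming that the weights stay bounded, they proved that the error decreases and the gradient tends to zero. With finitely many stationary points, they also obtained convergence of the weights. Their test case was the parity problem. Their theorem does not say how often the limit is a global minimum, how long a run takes, or how much restarting gains.

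We study these three questions for separated targets given on the whole Boolean cube, with a linear output node and a small learning rate. For large $N$, a single run almost always converges to a global minimum. Restarts nevertheless give an exponential gain. Their role is to find one of the rare starts from which the plateaus of the error are short.

The closest work on the dynamics concerns other models. Components are known to be learned one after another in tensor decomposition [4], and Kunin et al. [7] propose a general description of this behaviour for small initial weights. Ren, Nichani, Wu and Lee [10] prove recovery of $K$ orthonormal neurons from Gaussian inputs, using small initial weights and of order $K\log K$ trained units. Yarotsky, Golikov and Gusev [14] treat gradient flow for diagonal tensors in the limit of vanishing initialization. In [10,14] the order of learning is given by a greedy matching of the initial correlations, and we use that idea too. Barak et al. [2] prove convergence for a product of linear forms on disjoint blocks of inputs. For ReLU networks as wide as their target, non-global local minima are common [11].

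Here the initial weights are not small and no surplus of units is needed. The separation of time scales comes from the product structure itself. Two difficulties are particular to PUNNs. Correlations oscillate, so a moving unit could be diverted to another term of the target. Also, the minima belonging to integer exponents are degenerate and form unbounded sets.

Sections 2 and 3 define the network and the training methods. Section 4 states the results, Section 5 specializes them to parity, and Section 6 concludes. The proofs of the theorems are in Appendix A.

## 2. Product unit neural networks with Boolean inputs

The inputs are $x\in\{-1,1\}^N$, together with a bias input $x_0=-1$. Put $\sigma_n=(1-x_n)/2$ for $0\le n\le N$. As in [3,15], a unit with exponents $w=(w^{(0)},\dots,w^{(N)})\in\mathbb R^{N+1}$ outputs the real part of its product:

$$f_w(x)=\operatorname{Re}\prod_{n=0}^N x_n^{w^{(n)}}=\cos(\pi w\cdot\sigma). \tag{1}$$

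A network with $M$ hidden units and a linear output node computes

$$y=a_0+\sum_{m=1}^M a_mf_{w_m}. \tag{2}$$

The vector of all the weights $a_m$ and $w_m$ is denoted by $\mathbf W$. For functions on the cube we write $\langle g,h\rangle=2^{-N}\sum_xg(x)h(x)$ and $\|g\|^2=\langle g,g\rangle$. For vectors, $\|\cdot\|$ is the Euclidean norm.

The separation of exponent vectors is measured by

$$d(w)=\Big(\frac1N\sum_{n=1}^N\sin^2\frac{\pi w^{(n)}}2\Big)^{1/2}. \tag{3}$$

This function is even and subadditive. If $v,v'$ have entries in $\{0,1\}$, then $d(v\pm v')^2$ is their relative Hamming distance on the coordinates $1,\dots,N$.

## 3. BP algorithm and restarts for PUNN training

The training set consists of all $J=2^N$ pairs $(x,O(x))$, where $O$ is the target. The error function and the BP iteration are

$$E(\mathbf W)=\tfrac12\|y-O\|^2,\qquad \mathbf W^{k+1}=\mathbf W^k-\eta\nabla E(\mathbf W^k). \tag{4}$$

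Thus one epoch changes both layers, by

$$\Delta a_m=\eta\langle O-y,f_{w_m}\rangle,\qquad \Delta w_m=\eta a_m\langle O-y,\nabla f_{w_m}\rangle, \tag{5}$$

and $\Delta a_0=\eta\langle O-y,1\rangle$. Let $T_\varepsilon$ be the first $k$ with $E(\mathbf W^k)\le\varepsilon$.

Following [9], a *restart schedule* is a sequence of positive integers fixed in advance. BP is run from independent random starts, and the $j$th run is abandoned when it has used the $j$th number of epochs. The *cost* is the total number of epochs used until $E\le\varepsilon$.

## 4. Convergence results

Fix $\kappa\in(0,1]$. We make the following assumptions.

**(A1)** The target is $O=b_0+\sum_{i=1}^Kb_if_{v_i}$, with $|b_0|\le1/\kappa$ and $\kappa\le|b_i|\le1/\kappa$ for $i\ge1$. With $v_0=0$, we have $d(v_i\pm v_j)\ge\kappa$ for $0\le i<j\le K$.

**(A2)** Either (a) $d(2v_i)\ge\kappa$ for all $i\ge1$, or (b) all the $v_i$ are integer vectors.

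**(A3)** $1\le K\le M\le N^{1/10}$ and $\eta=N^{-p}$ with $p$ fixed. In case (a), $p\ge2$. In case (b), $p\ge p_0$, where $p_0$ is an absolute constant.

**(A4)** The initial exponents are independent and uniform on $[-1,1]$. The initial values of $a_0,\dots,a_M$ are arbitrary in $[-1,1]$.

If the $v_i$ are drawn uniformly from $[-1,1]^{N+1}$ or from $\{0,1\}^{N+1}$, then by Hoeffding's inequality the conditions on them hold with $\kappa=1/2$, except with exponentially small probability. Case (b) describes sparse polynomials whose monomials are far from one another and from the constant.

**Theorem 1.** *Suppose that (A1)–(A4) hold, and fix $0<\varepsilon\le\kappa^2/5$. For large $N$, with probability $1-O(N^{-1/20})$,*

(i) *$E(\mathbf W^{k+1})\le E(\mathbf W^k)$ for all $k$;*

(ii) *$\mathbf W^k$ converges to a point $\mathbf W^*$ with $E(\mathbf W^*)=0$;*

(iii) *$|\ln T_\varepsilon-N\ln4|\le3N^{2/3}$.*

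To state the effect of restarts, define

$$\mu_K=\frac1\pi\int_{-\pi/2}^{\pi/2}(\cos t)^{2/K}\,dt,\qquad \Lambda_K=\mu_K^{-K}. \tag{6}$$

Then $\Lambda_1=2$ and $\Lambda_2=\pi^2/4$. Jensen's inequality gives $\Lambda_K<4$ for every $K$.

**Theorem 2.** *Suppose that (A1)–(A4) hold with $K$ and $M$ fixed, and fix $0<\varepsilon\le\kappa^2/5$. Then*

(i) *some constant restart schedule has expected cost at most $\Lambda_K^{N+o(N)}$;*

(ii) *every restart schedule has expected cost at least $2^{N-O(\ln N)}$.*

Boundedness of the weights, assumed in [15], is here part of the conclusion. We also do not assume a finite stationary set. For Boolean inputs $E$ is periodic in the exponents, so a nonempty stationary set is infinite. The training times are exponential in $N$ but polynomial in the size of the training set: a single run takes $J^{2+o(1)}$ epochs.

The mechanism is as follows. The correlation of a random unit with a target term is governed by a product of $N+1$ independent cosines, so its logarithm fluctuates by about $\sqrt N$ around $-N\ln2$. The output weights quickly shrink to the size of these correlations. A unit with correlation $A$ then needs about $A^{-2}$ epochs to move. Hence the best-placed unit reaches its target term before any other unit has moved appreciably. That term disappears from the residual, and the process repeats. In particular, no two units are spent on the same term.

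## 5. The parity problem

The $N$-parity target $O=x_1\cdots x_N$ is $f_v$ with $v=(0,1,\dots,1)$. It satisfies (A1) and (A2)(b) with $K=\kappa=1$.

**Corollary 3.** *Consider $N$-parity under (A3) and (A4), with $M$ fixed and $0<\varepsilon\le1/5$ fixed. As $N\to\infty$, BP converges to zero error with probability tending to one, and*

$$\frac{\ln T_\varepsilon-N\ln4}{\pi\sqrt{N/3}}\ \longrightarrow\ \min(Z_1,\dots,Z_M)$$

*in distribution, where the $Z_m$ are independent standard normal variables. The least expected cost of a restart schedule is $2^{N+o(N)}$. It is attained by runs of $(4/e)^{N+o(N)}$ epochs each.*

A fixed number of extra hidden units therefore saves only a factor $e^{O(\sqrt N)}$, whereas restarting takes the square root of the training time. A growth of about $4^N$ was observed experimentally for sigmoidal networks by Tesauro and Janssens [13]. Our proof does not apply to their model.

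Theorem 1 also covers Boolean functions of several parities. For example, let $\chi_1,\chi_2,\chi_3$ be the parities of three disjoint blocks of $N/3$ inputs. Their majority $\frac12(\chi_1+\chi_2+\chi_3-\chi_1\chi_2\chi_3)$ satisfies (A1) and (A2)(b) with $\kappa=1/2$, so four hidden units learn it.

## 6. Conclusion

Under (A1)–(A4), BP trains a PUNN to zero error from most random starts, with no more hidden units than the target has terms. The cost of training comes from plateaus, and for fixed width restarts reduce it exponentially. For one-term targets, including parity, we have found the optimal exponential rate.

The results are asymptotic and make no prediction for small examples such as 5-parity. The proof uses the complete noise-free table and the trainable linear output node. It does not exclude trapping with sampled or noisy data, with frozen output weights, or with the squashing output function allowed in [15]. For $K\ge2$ we do not know whether $\Lambda_K$ is optimal.

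## Appendix A

We first prove four lemmas and then deduce the theorems. Throughout, $N$ is large and $\Gamma=N^{1/20}$. The positive constants $c,C$ depend only on $\kappa$, and also on $M$ in the arguments for Theorem 2. The symbol $\mathrm{poly}$ denotes a bound $CN^{q}$ with an absolute exponent $q$, independent of $p$. Two vectors are *close* if their distance is at most $N^{-7}$.

Define the *angles* of $w$ by

$$t_0=\pi w^{(0)}+\frac\pi2\sum_{n=1}^Nw^{(n)},\qquad t_n=\frac\pi2w^{(n)}\quad(n\ge1).$$

The linear map $L:w\mapsto t$ and its inverse have norms $O(\sqrt N)$. Since $\pi w\cdot\sigma=t_0-\sum_{n\ge1}t_nx_n$, averaging over $x$ gives

$$\langle f_w,f_v\rangle=\tfrac12\big(A(w-v)+A(w+v)\big),\qquad A(w)=\prod_{n=0}^N\cos t_n. \tag{A.1}$$

For integer $v$ the two terms are equal, and $f_{v+u}=f_vf_u$.

Put $\bar A(w)=\prod_{n=0}^N(|\cos t_n|+N^{-4})$. Comparing the products factor by factor, and using $|\cos t|\le e^{-\sin^2t/2}$, we get for $\|w'-w\|\le N^{-6}$

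$$|\partial^jA(w')|\le\mathrm{poly}\cdot\bar A(w)\quad(j\le2),\qquad \bar A(w')\le2\bar A(w)\le4e^{-Nd(w)^2/2}. \tag{A.2}$$

The quantities $d$, $|A|$ and $\bar A$ depend only on the angles modulo $\pi$. Adding a suitable integer vector to $v$ shifts one angle by $\pi$ and changes only the sign of $f_v$. We call such shifts, and the replacement of $v$ by $-v$, *changes of representative*. Under (A4), the angles of $w_m^0-v$ are independent and uniform modulo $\pi$ for each fixed $v$.

On the cell $\Omega=\{u:|t_n(u)|<\pi/2\text{ for all }n\}$, the function $F=\ln A$ is concave. The *path* from $u(0)\in\Omega$ is the solution of $u'=(4/\pi^2)\nabla F(u)$. In angles,

$$t_n'=-\tan t_n-\tan t_0\quad(n\ge1),\qquad t_0'=-(N+4)\tan t_0-\sum_{n\ge1}\tan t_n. \tag{A.3}$$

An angle of largest modulus cannot grow in modulus, so $\max_n|t_n|$ is nonincreasing. Moreover $F'\ge(c/N)\sum_n\tan^2t_n\ge(c/N)|F|$. Hence $A(u(s))$ is nondecreasing and

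$$|F(u(s))|\le e^{-cs/N}|F(u(0))|. \tag{A.4}$$

We use two laws on $(-\pi/2,\pi/2)$: the *uniform* law, and the *tilted* law with density $(\cos t)^{2/K}/(\pi\mu_K)$. Both are symmetric, have density at most $2/\pi$, and give mass at least $1/2$ to $[-\pi/4,\pi/4]$. Put $S=\ln(10/\kappa)$.

The first lemma shows that a unit following its path is not diverted by another target term.

**Lemma 4.** *Let the angles of $u(0)$ be independent, all uniform or all tilted, and let $z$ be a fixed vector. With probability $1-O(N^{-1/2})$ the following hold.*

(i) *$\cos t_n(s)\ge N^{-2}$ for all $n$ and $s$. For $s\ge S$, all $|t_n(s)|\le\pi/4$ and $d(u(s))\le\kappa/5$.*

(ii) *$d(u(s)+z)\ge c$ and $d(2u(s)+z)\ge c$ for $0\le s\le S$.*

(iii) *If $d(z)\ge\kappa$, then for all $s\ge0$,*

$$\frac{\bar A(u(s)+z)}{A(u(s))}\le\begin{cases}e^{\Gamma/2}\,|A(u(0)+z)|/A(u(0))&\text{for the uniform law},\\ e^{-cN}&\text{for the tilted law}.\end{cases}$$

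**Proof.** Let $z_n$ be the angles of $z$. Outside an event of probability $O(N^{-2/3})$, we have three facts:

- all $|\cos t_n(0)|$ and $|\cos(t_n(0)+z_n)|$ are at least $N^{-2}$;
- at least $N/4$ indices $n\ge1$ satisfy $|t_n(0)|\le\pi/4$;
- by a fourth moment bound, $\ln A(u(0))$ and $\ln|A(u(0)+z)|$ are within $N^{2/3}$ of their means.

Sums over $n$ in this proof run from $1$ to $N$.

*Step 1: decoupling the angles.* Put $\bar t_n(s)=\arcsin(e^{-s}\sin t_n(0))$, so that $\bar t_n'=-\tan\bar t_n$. Put $\rho=(1-e^{-2s})^{1/2}$, which is comparable to $\sqrt s$ on $[0,S]$. We claim that

$$|t_n(s)-\bar t_n(s)|\le C(N^{-1}+N^{-1/4}\rho)\qquad(n\ge1,\ s\le S). \tag{A.5}$$

Define

$$\Delta_n=t_n-\bar t_n,\qquad H=-\int_0^s\tan t_0,\qquad Y=t_0(0)+\sum_n(\bar t_n-t_n(0)),$$

and let $H^*=\sup_{[0,s]}|H|$ and $Y^*=\pi/2+\int_0^s|Y'|$. The variables $\tan\bar t_n$ are independent and symmetric, with second moment at most $2/\rho$. Thus $\mathbb E\int_0^S|Y'|^2\le CN$. By the Markov and Cauchy–Schwarz inequalities, with probability $1-O(N^{-1/2})$ we have $Y^*\le\pi/2+N^{3/4}\sqrt s$ on $[0,S]$.

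By (A.3), $(\Delta_n-H)'=-(\tan t_n-\tan\bar t_n)$, whose sign is opposite to that of $\Delta_n$. Therefore $|\Delta_n-H|\le H^*$, and so $|\Delta_n|\le2H^*$.

Equation (A.3) also gives $(t_0-\sum_nt_n)'=4H'$, that is, $\sum_n\Delta_n=t_0-4H-Y$. Since $H't_0\le0$,

$$\tfrac12\Big(\sum_n\Delta_n^2\Big)'\le H'\sum_n\Delta_n\le-2(H^2)'-H'Y.$$

Integration by parts yields $\sum_n\Delta_n^2\le4H^*Y^*$.

As long as $H^*\le1/10$, each index with $|t_n(0)|\le\pi/4$ has $|t_n|\le\pi/3$, and hence $|H|\le|\Delta_n|+4\int_0^s|\Delta_n|$. Averaging over these indices gives $H^*\le4(1+4S)(H^*Y^*/N)^{1/2}$. So $H^*\le CY^*/N=o(1)$. By continuity this holds on all of $[0,S]$, which proves (A.5).

*Step 2: times $s\ge S$.* On $[S-1,S]$, (A.5) gives $|\tan t_n|\le1/2$ for $n\ge1$. There $|t_0|$ decreases at rate at least $N/2$ whenever $|t_0|\ge\pi/4$. So all angles have modulus at most $\pi/4$ at time $S$, and afterwards.

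Also $|\sin t_n(S)|\le\kappa/10+o(1)$ for $n\ge1$. Hence $A(u(s))\ge e^{-\kappa^2N/50}$ and $d(u(s))\le\kappa/5$ for $s\ge S$. Together with the monotonicity of $\max_n|t_n|$, this proves (i).

If $d(z)\ge\kappa$ and $s\ge S$, then $d(u(s)+z)\ge4\kappa/5$, so by (A.2) the ratio in (iii) is at most $e^{-cN}$. For the uniform law the initial ratio is at least $e^{-2N^{2/3}}$. Thus (iii) holds for $s\ge S$.

*Step 3: concentration for $s\le S$.* We have $|d\bar t_n/d\rho|\le e^S$. Round $\rho$ down to a multiple of $1/N$. From now on $\rho$ and $\bar t_n$ refer to this grid value. By (A.5),

$$|t_n(s)-\bar t_n|\le\lambda/2,\qquad\text{where }\lambda=N^{-39/40}+N^{-1/40}\rho.$$

The variable $\bar t_n$ is supported on $|\tau|<\tau_0=\arccos\rho$. Its density is at most

$$\frac{2\cos\tau}{\pi\sqrt{\cos^2\tau-\rho^2}}\le C\Big(1+\sqrt{\frac{\rho}{\tau_0-|\tau|}}\Big).$$

So an interval of length $h$ has probability at most $C(h+\sqrt{\rho h})$. In particular $\mathbb E\sin^2(j\bar t_n+z_n)\ge c$ for $j=1,2$. Hoeffding's inequality and a union bound over the grid give (ii).

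Put $\ell_h(\tau)=\ln(|\cos\tau|+h)$ and $U(\rho,\tau)=\mathbb E\,\ell_0(\bar t_n+\tau)$. For $h\in\{N^{-4},\lambda\}$, integrating the bound on intervals gives

$$0\le\mathbb E\,\ell_h(\bar t_n+z_n)-U(\rho,z_n)\le C(\lambda\ln N+\sqrt{\rho\lambda}). \tag{A.6}$$

Consider the independent variables $X_n=\ell_h(\bar t_n+z_n)-\ell_{N^{-4}}(t_n(0)+z_n)$. They are bounded by $C\ln N$. Since $|\bar t_n-t_n(0)|\le C\rho$, and $\ell_h$ has variation $O(\ln N)$ over a period, we have $\mathbb E|X_n|\le C(\rho+\lambda)\ln N$. Bernstein's inequality and (A.6) now show that

$$\Big|\sum_n\big(X_n-U(\rho,z_n)+U(0,z_n)\big)\Big|\le\mathcal D:=N(\lambda+\sqrt{\lambda\rho})\ln^3N. \tag{A.7}$$

With probability $1-O(N^{-1})$, this holds at all grid values, for both values of $h$, and also with $z$ replaced by $0$.

The angle $t_0$ contributes only $O(\ln N)$. So (A.7) with $h=\lambda$ gives

$$\ln\bar A(u(s)+z)\le\ln|A(u(0)+z)|+\sum_n\big(U(\rho,z_n)-U(0,z_n)\big)+2\mathcal D.$$

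We also have

$$\ln A(u(s))\ge\ln A(u(0))+N\big(U(\rho,0)-U(0,0)\big)-4\mathcal D.$$

Indeed, if $\rho\ge\lambda$, then $\cos\bar t_n\ge\lambda$, so $\ln\cos t_n(s)\ge2\ell_0(\bar t_n)-\ell_\lambda(\bar t_n)$ and (A.7) applies. If $\rho<\lambda$, then (A.6) and the bound on $\mathbb E|X_n|$ give $N|U(\rho,0)-U(0,0)|\le\mathcal D$, and monotonicity of $A(u(s))$ suffices.

With $G(\rho)=\sum_n(U(\rho,0)-U(\rho,z_n))$, subtraction gives

$$\ln\frac{\bar A(u(s)+z)}{A(u(s))}\le\ln\frac{|A(u(0)+z)|}{A(u(0))}+G(0)-G(\rho)+6\mathcal D. \tag{A.8}$$

*Step 4: the sign of the drift.* Let $\varphi$ be uniform, $0<r\le1$, and $\bar t=\arcsin(r\sin\varphi)$. We use the symmetry of $\bar t$, the identity $\cos(\bar t+\tau)\cos(\bar t-\tau)=\cos^2\tau-\sin^2\bar t$, and the classical logarithmic potential of the arcsine law. They give

$$\mathbb E\ln|2\cos(\bar t+\tau)|=\mathbb E\ln|2\cos\tau-2r\sin\varphi|=\begin{cases}\ln r,&|\cos\tau|\le r,\\ \ln\big(|\cos\tau|+\sqrt{\cos^2\tau-r^2}\big),&|\cos\tau|\ge r.\end{cases}$$

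The value at $\tau=0$ is $\ln(1+\sqrt{1-r^2})$. It exceeds the first expression by at least $\frac12\sqrt{1-r^2}$, and the second by at least $-\ln|\cos\tau|$. Hence

$$\mathbb E\ln\cos\bar t-\mathbb E\ln|\cos(\bar t+\tau)|\ge\tfrac12\sqrt{1-r^2}\,\sin^2\tau. \tag{A.9}$$

For the uniform law, $G(0)=0$ and $G(\rho)\ge\kappa^2N\rho/2$. The definition of $\lambda$ gives $6\mathcal D\le\kappa^2N\rho/2+\Gamma/2$. So (A.8) proves (iii).

For the tilted law, $\sin t_n(0)$ is distributed as one coordinate of a point $\mathbf q$ in the unit disc with density proportional to $(1-\|\mathbf q\|^2)^{1/K-1}$. Conditioning on $\|\mathbf q\|$ and applying (A.9) gives $G(\rho)\ge cN$. The first two terms on the right of (A.8) sum to $O(N^{2/3})$, and $\mathcal D=o(N)$. This proves (iii) in the tilted case. □

We next describe the starts from which BP will be shown to converge. Let $\mathcal V_0=\{0\}$. For $j\ge1$, let $\mathcal V_j=\{v_j,-v_j\}$ in case (a) and $\mathcal V_j=\{v_j\}$ in case (b). Let $\mathcal V$ be the union of these sets.

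A start is *good* if, after renumbering units and target terms and changing representatives, the following holds for each $1\le i\le K$. The point $u_i(0)=w_i^0-v_i$ lies in $\Omega$, and its path $u_i(s)$ and the number $A_i=A(u_i(0))$ satisfy (G1)–(G3).

**(G1)** $e^{-N}\le A_i\le e^{-N/10}$, and $u_i$ satisfies Lemma 4(i).

**(G2)** $d\ge c$ at each of the following points:

- $2w_m^0$, $w_m^0\pm w_l^0$ for $l\ne m$, and $w_m^0-v$ for $v\in\mathcal V$;
- $v_i+u_i(s)\pm w_m^0$ for $m>i$, and $v_i+u_i(s)-v$ for $v\in\mathcal V\setminus\{v_i\}$, for all $s$;
- $2v_i+2u_i(s)$, for all $s$ in case (a) and for $s\le S$ in case (b).

**(G3)** For $v\in\mathcal V_j$, the ratios

$$\frac{\bar A(w_m^0-v)}{A_i}\quad(m>i),\qquad\frac{\bar A(v_i+u_i(s)-v)}{A(u_i(s))}\quad(v\ne v_i,\ s\ge0)$$

are at most $e^{-\Gamma/2}$ if $j\ge i$, and at most $e^{N^{3/4}}$ if $j<i$.

A *tilted start* has the following density with respect to (A4):

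$$\mu_K^{-K(N+1)}\prod_{i=1}^K|A(w_i^0-v_i)|^{2/K}. \tag{A.10}$$

Its units are independent, and for $i\le K$ the angles of $w_i^0-v_i$ are independent with the tilted law. Let $\nu$ be the mean of $-\ln\cos t$ under that law. This mean decreases as the power of the cosine increases, so $\ln2-\frac12\le\nu<\ln2$. Equality holds on the left when $K=1$.

**Lemma 5.** *Under (A4), with probability $1-O(N^{-1/20})$, the start is good and $|\ln A_i+N\ln2|\le N^{2/3}+1$ for all $i$. For fixed $M$, with probability $1-o(1)$, a tilted start is good and $|\ln A_i+\nu N|\le N^{2/3}+1$ for all $i$, with each of the first $K$ units paired with its own term in (A.10).*

**Proof.** For each pair $(m,v)$ with $v\in\mathcal V$, reduce the angles of $w_m^0-v$ modulo $\pi$ and apply Lemma 4. Take $z=v-v'$ for $v'\in\mathcal V$, $z=2v$, and $z=v\pm w_l^0$ for $l\ne m$, conditioning on $w_l^0$. Under (A4) the total failure probability is $O(M^3N^{-1/2})$. We retain the three facts listed at the start of that proof. In particular $\bar A(w_m^0-v)\le2|A(w_m^0-v)|$.

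An angle with density at most $2/\pi$ modulo $\pi$ has $\mathbb E\sin^2\ge\frac12-\frac1\pi$. By Hoeffding's inequality, $d\ge2/5$ at the points in the first line of (G2), except with exponentially small probability. The other lines follow from Lemma 4(ii) for $s\le S$, and from Lemma 4(i) and subadditivity for $s\ge S$.

Now use the expansion

$$\ln|\cos t|=-\ln2+\sum_{j\ge1}\frac{(-1)^{j+1}}j\cos2jt. \tag{A.11}$$

Its first harmonic shows that $\ln|\cos t|-\ln|\cos(t+\tau)|$ has variance at least $2\sin^2\tau$ for uniform $t$. So the difference of any two of the numbers $\ln|A(w_m^0-v)|$ is a sum of independent terms with bounded third moments and total variance at least $cN$. By the Berry–Esseen theorem, all these differences exceed $\Gamma$ in modulus, except with probability $O(M^4\Gamma N^{-1/2})=O(N^{-1/20})$.

Choose the pair $(m,v)$, $v\ne0$, with the largest $|A(w_m^0-v)|$, and call it $(1,v_1)$. Remove this unit and the set $\mathcal V_1$, and repeat. This is the greedy matching of [10,14]. The gaps $\Gamma$, the deviation bound $N^{2/3}$ and Lemma 4(iii) give (G1) and (G3).

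For a tilted start, apply Lemma 4 to the pairs $(i,v_i)$ and order them by decreasing $A_i$. Conditions (G1) and (G2) follow as before. By the central limit theorem, the gaps between the $\ln A_i$ exceed $\Gamma$ with probability $1-o(1)$. All other ratios in (G3) are at most $e^{-cN}$. For $m\le K$ this is Lemma 4(iii), and for $m>K$ it follows from $\nu<\ln2$. □

We now examine one unit $(a,v+u)$ and one target term $bf_v$. Put $\beta=b/2$ in case (a) and $\beta=b$ in case (b), and define

$$E_0(a,u)=\begin{cases}\frac14\big(a^2-2abA(u)+b^2\big)&\text{in case (a)},\\ \frac12\|b-af_u\|^2&\text{in case (b)}.\end{cases}$$

We may assume $b>0$, since adding $1$ to both bias exponents and negating $a$ and $b$ does not affect BP. Note that $E_0(0,u)=\beta b/2$. The unit is *captured* if $E_0\le\beta b/2-N^{-29}$.

**Lemma 6.** *A captured unit satisfies $aA(u)\ge1/\mathrm{poly}$ and $\|\nabla E_0\|\ge E_0/\mathrm{poly}$, with bounds independent of $a$. In case (a), also $|a|\le2b$.*

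**Proof.** In both cases $\beta b/2-E_0\le\beta aA$, which gives the first claim.

In case (a), capture implies $a^2\le2abA$, so $|a|\le2b$. Furthermore,

$$4E_0=(a-bA)^2+b^2(1-A^2),\quad\partial_aE_0=\tfrac12(a-bA),\quad\|\nabla_uE_0\|^2\ge\frac{c(aA)^2}N\sum_n\tan^2t_n. \tag{A.12}$$

Since $\sum_n\tan^2t_n\ge1-A^2$ and $E_0\le C$, the gradient bound follows.

In case (b), put $\hat a=aA$ and $\gamma_n=\tan^2t_n$. Let $R$ be the sum of $\prod_{n\in I}\gamma_n$ over the nonempty sets $I\subseteq\{0,\dots,N\}$ of even size. By (A.1), $\|f_u\|^2=A^2(1+R)$, so

$$2E_0=(b-\hat a)^2+\hat a^2R. \tag{A.13}$$

Capture implies $1/\mathrm{poly}\le\hat a\le2b$ and $R\le\mathrm{poly}$. Set

$$g=\|\nabla E_0\|,\qquad X=a\,\partial_aE_0=\hat a(\hat a-b)+\hat a^2R,\qquad Y_n=\hat a^2\gamma_n\frac{\partial R}{\partial\gamma_n}\ge0.$$

Differentiation gives

$$Y_n-X\sin^2t_n=\sin t_n\cos t_n\,\frac{\partial E_0}{\partial t_n}=O(\mathrm{poly}\cdot g). \tag{A.14}$$

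We claim that $|X|\le\mathrm{poly}\cdot g$. Let $\gamma_j$ be the largest $\gamma_n$.

If $\gamma_j\le4(1+R)$, then $A^{-2}=\prod_n(1+\gamma_n)\le(1+R)(1+\sum_n\gamma_n)\le\mathrm{poly}$. So $|a|\le\mathrm{poly}$, and the claim holds.

Otherwise $\sin^2t_j\ge4/5$ and $\sum_{n\ne j}\sin^2t_n\le R/\gamma_j\le1/4$. Equation (A.14) with $n=j$ gives $X\ge-\mathrm{poly}\cdot g$. Every set $I$ containing $j$ contains another index, so $Y_j\le\sum_{n\ne j}Y_n$. For $X>0$, (A.14) therefore gives $\frac45X\le\frac14X+\mathrm{poly}\cdot g$. This proves the claim.

Finally, $2\hat a^2R\le\sum_nY_n\le\mathrm{poly}\cdot g$. The formula for $X$ then gives $|b-\hat a|\le\mathrm{poly}\cdot g$, and (A.13) completes the proof. □

**Lemma 7.** *Assume (A1)–(A3). From a good start with all $|a_m^0|\le1$, conclusions (i) and (ii) of Theorem 1 hold, and $\ln T_\varepsilon=-2\ln A_K+O(\ln N)$.*

**Proof.** A superscript $+$ denotes the next epoch. The *duration* of $k$ epochs is $\eta k$. Stage $i$ begins when unit $i-1$ is captured at the end of Step 3 below, or at epoch $0$ if $i=1$. There is a final stage $K+1$.

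Call the weights in stage $i$ *regular* if the following hold:

- each unit $j<i$ is captured by term $j$ and has $|a_j|\le N^{p_1}$;
- if $i\le K$, unit $i$ is close to a point $v_i+u_i(s)$ and has $|a_i|\le1$;
- every other unit is close to its start and has $|a_m|\le1$;
- $|a_0-b_0|\le1+1/\kappa$.

The absolute constant $p_1$ is chosen in Step 4, and $p_0$ is chosen after it. In case (a), Lemma 6 already gives $|a_j|\le2/\kappa$. We argue by induction on the epochs: regularity up to one epoch gives the estimates below up to the next, and they imply regularity there.

A regular captured unit has $|A(w_j-v_j)|\ge1/\mathrm{poly}$, so $d(w_j-v_j)=o(1)$. By (A1), (G2) and (A.2), the inner product of a unit with another unit, with the constant, or with a target term other than its own is at most $e^{-cN}$. The same holds for the first derivatives of these functions. It also holds for a unit close to its start and its own term.

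In case (a), the terms $A(2w_j)$ and $A(w_j+v_j)$ and their derivatives are equally small. In case (b), this is true of $A(2w_m)$ near the starts and along the paths for $s\le S$. Fix $\delta=e^{-c_1N}$, with $c_1\le1/10$ so small that $\delta$ exceeds all these bounds even after multiplication by $\mathrm{poly}$.

The Hessian of $E$ has norm at most $CMN(1+\max_m|a_m|)^2$. By (A3) this is at most $1/\eta$ along each step. Hence

$$E^+\le E-\tfrac\eta2\|\nabla E\|^2,\qquad\sum_k\|\Delta\mathbf W^k\|^2\le C\eta M^2. \tag{A.15}$$

*Step 1: captured units settle.* A captured unit makes a gradient step for its function $E_0$, with an error of norm at most $\delta$ in the gradient. Thus

$$E_0^+\le E_0-\tfrac\eta2\|\nabla E_0\|^2+\tfrac\eta2\delta^2.$$

By Lemma 6 it stays captured and reaches $E_0\le\sqrt\delta$ within duration $\mathrm{poly}\cdot\delta^{-1/2}$. From then on $E_0\le2\sqrt\delta$, and we call the unit *settled*.

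Before it settles, $\|\nabla E_0\|\ge2\delta$. So each step has length at most

$$4(E_0-E_0^+)/\|\nabla E_0\|\le\mathrm{poly}\cdot(E_0-E_0^+)/E_0.$$

These lengths sum to at most $\mathrm{poly}\cdot\ln(1/\delta)$. Hence $|a_j|\le N^{p_2}$ up to the moment of settling, where $p_2\ge1$ is absolute and independent of $p_1$.

Write $e_j=b_jf_{v_j}-a_jf_{w_j}$ and $[g]_w=|\langle g,f_w\rangle|+\|\langle g,\nabla f_w\rangle\|$. A settled unit is within $\mathrm{poly}\cdot\delta^{1/8}$ of an exact representation of its term:

- In case (a), by (A.12), this representation is $(b_j,v_j)$ after a change of representative.
- In case (b), (A.13) shows that all angles of $w_j-v_j$ except the largest, $t^*$, are $O(\|e_j\|^{1/2})$. Setting them to zero and taking $a=b_j/\cos t^*$ gives an exact representation.

In case (b) we have used that $w_j-v_j$ stays in $\Omega$. This holds for large $p_0$, because its cosines are at least $1/\mathrm{poly}$ and its steps are at most $\eta\cdot\mathrm{poly}$.

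Changing one angle changes $\bar A$ by a factor at most $2N^4$. In both cases (A.2) therefore gives, for every $w$,

$$[e_j]_w\le\mathrm{poly}\cdot\delta^{1/8}\max_{v\in\mathcal V_j}\bar A(w-v). \tag{A.16}$$

*Step 2: waiting.* At the beginning of a stage, each uncaptured unit is within $N^{-9}$ of its start. This follows inductively, since we shall see that each earlier stage moves it by $O(N^{-10})$. While a unit is close to its start,

$$a_m^+=(1-\eta/2)a_m+O(\eta\delta),\qquad\|\Delta w_m\|\le\eta\delta.$$

At all regular epochs, $a_0^+-b_0=(1-\eta)(a_0-b_0)+O(\eta\delta)$.

Wait for duration $\delta^{-2/3}$. The uncaptured units move by $O(\delta^{1/3})$, all captured units settle, and $|a_0-b_0|\le C\delta$ from then on.

Let $i\le K$. Write $u=w_i-v_i$, $A=A(u)$ and $\xi=\max_{m\ge i}|a_m|$, and let $\beta$ refer to term $i$. At points close to the path, (G1) gives

$$\|\nabla F\|\le CN^3,\qquad\|\nabla^2F\|\le CN^5. \tag{A.17}$$

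So $A$ is within a factor $1+o(1)$ of its value at the nearby path point, and $A\ge A_i/2$.

We now expand (5). The terms of the target with index at least $i$ are controlled by the first bound in (G3). The settled errors and $a_0-b_0$ are controlled by the second bound and (A.16), since $\delta^{1/8}e^{N^{3/4}}$ is exponentially small. For $m>i$ we obtain

$$\begin{aligned}a_i^+&=(1-\eta/2)a_i+\eta\big(\beta A+O(\zeta)\big),&u^+&=u+\eta a_i\big(\beta\nabla A(u)+O(\zeta)\big),\\ a_m^+&=(1-\eta/2)a_m+O(\eta\zeta),&\|\Delta w_m\|&\le C\eta|a_m|\zeta,\end{aligned} \tag{A.18}$$

where $\zeta=N^{-12}A+(\delta+NA)\xi$.

The term $NA\xi$ accounts for $A(2w_i)$ and its gradient in case (b) when $s\ge S$. There all angles of $u$ have modulus at most $\pi/3$, so $|\cos2t_n|\le\cos t_n$, and both quantities are $O(NA)$.

Wait for a further duration $N^2$, during which $A=(1+o(1))A_i$. By (A.18), the quantity $\xi'=\max\{|a_i-2\beta A_i|,\max_{m>i}|a_m|\}$ satisfies $\xi'^+\le(1-\eta/3)\xi'+o(\eta A_i)$. Since $A_i\ge e^{-N}$, at the end we have

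$$\beta A\le a_i\le3\beta A,\qquad|a_m|\le A\quad(m>i). \tag{A.19}$$

*Step 3: crossing the plateau.* Continue until $A\ge N^{-14}$. Before that time, (A.19) gives $\zeta\le2N^{-12}A$. By (A.17) and (A.18),

$$|F^+-F|\le C\eta N^6A^2=o(\eta). \tag{A.20}$$

The ratio $\alpha=a_i/(\beta A)$ therefore obeys $\alpha^+=\alpha+\eta(1-\alpha/2+o(1))$ and stays in $[1,3]$. In the same way $|a_m|/A$ stays at most $1$. Thus (A.19) persists.

Put $h_k=\frac{\pi^2}4\eta\beta a_iA$, which is comparable to $\eta A^2$. Let $s_k$ be the sum of the preceding $h_k$ in this step. Then

$$u^{k+1}=u^k+h_k\Big(\frac4{\pi^2}\nabla F(u^k)+O(N^{-12})\Big).$$

This is a perturbed Euler scheme for the path. By concavity and (A.17), the unperturbed step is nonexpansive on the ball of radius $N^{-7}$ about $u_i(s_k)$. Also $\|u_i''\|\le CN^8$. Hence

$$\|u^{k+1}-u_i(s_{k+1})\|\le\|u^k-u_i(s_k)\|+Ch_k(N^{-12}+N^8h_k).$$

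Since $h_k\le CN^{-28}$, the distance stays below $N^{-8}$ while $s_k\le N^2+1$. By (A.4), $A(u_i(N^2))\ge1/2$, so $A$ reaches $N^{-14}$ within this range. Meanwhile each unit $m>i$ moves by at most $CN^{-12}\sum_kh_k=O(N^{-10})$.

At the end of the crossing,

$$\beta b_i/2-E_0=\beta^2A^2\big(\alpha-(1+o(1))\alpha^2/4\big)\ge N^{-29},$$

so unit $i$ is captured.

Since $h_k\ge c\eta A_i^2$, the crossing has duration at most $CN^2A_i^{-2}$. By (A.20), doubling $A$ already takes duration at least $cN^{-6}A_i^{-2}$. Throughout the crossing, term $i$ is still unfitted, and $E\ge\kappa^2/4-o(1)>\varepsilon$.

After the waiting period of stage $K+1$ we have $E=o(1)$. By (G3), $A_K$ is the smallest $A_i$, and by (G1), $\delta^{-2/3}\le A_K^{-2}$. These facts give the formula for $T_\varepsilon$.

*Step 4: settled output weights stay bounded in case (b).* The exact representations found in Step 1 form unbounded curves, and we must exclude a drift along them.

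Define $q(\cos\theta)=\theta\tan\theta$ for $|\theta|<\pi/2$, and $q(\tau)=2(1-\tau)$ for $\tau>1$. Then $q$ is continuously differentiable, and $2/\tau\le-q'(\tau)\le3\max(1,\tau^{-2})$. For a settled unit $(a,v+u)$ with target coefficient $b$, put

$$V=\|u\|^2+\int_b^a2\tau\,q(b/\tau)\,d\tau.$$

The integral is nonnegative and is comparable to $a^3$ for large $a$. Its second derivative is $O(a)$ for $a\ge b/2$.

Let $\theta=\pi u\cdot\sigma$, so that the error of the unit is $e=f_v(b-a\cos\theta)$. From (5),

$$V^+\le V-\eta\langle O-y,\tilde e\rangle+\mathrm{poly}\cdot\|\Delta\mathbf W\|^2,\qquad\tilde e=2af_v\big(\theta\sin\theta-q(b/a)\cos\theta\big). \tag{A.21}$$

By Step 1, at every input $\theta$ is within $CN\|e\|^{1/2}$ of the contribution $\pm t^*$ of its largest angle. Hence $|\theta|<\pi/2$ and $\cos\theta=(1+o(1))b/a$. Since $\theta\sin\theta=q(\cos\theta)\cos\theta$, the mean value theorem gives

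$$\tilde e(x)=\omega(x)e(x),\qquad3\le\omega(x)\le\mathrm{poly}.$$

Let $\mathcal P_j$ be the space of products of $f_{v_j}$ with polynomials in $x$ of degree at most $6$. Taylor expansion in $\theta$ about $\pm t^*$, to order five, shows that $e_j$ and $\tilde e_j$ are within $\mathrm{poly}\cdot\|e_j\|^3$ of $\mathcal P_j$.

By (A1), the spaces $\mathcal P_j$ are orthogonal to one another, to the constant, and to the other target terms. Each is spanned by polynomially many parities. So by (A.2), the projection on $\mathcal P_j$ of any other unit, or of its gradient, has norm at most $\mathrm{poly}\cdot e^{-cN}$.

Let $\mathcal E^2=\sum_j\|e_j\|^2$ over the settled units, and $B^2=\sum_ma_m^2$ over the other hidden units. Since $\mathcal E\le\mathrm{poly}\cdot\delta^{1/4}$,

$$\sum_j\langle O-y,\tilde e_j\rangle\ge3\mathcal E^2-\mathrm{poly}\cdot\mathcal E^3-\delta B\mathcal E\ge2\mathcal E^2-\delta B^2. \tag{A.22}$$

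The sum of $\eta\delta B^2$ over all waiting periods is at most $\mathrm{poly}\cdot\delta^{1/3}$. Over all crossings it is at most $\mathrm{poly}\cdot\delta$, by (A.19) and the bound on $\sum_kh_k$. By (A.15), the last terms in (A.21) have total $o(1)$ if $p_0$ is large.

Each unit enters the sum $\sum_jV_j$ with $V_j\le CN^{3p_2}$. Hence $\sum_jV_j\le CMN^{3p_2}$ up to the end of the last waiting period. We may therefore take $p_1=p_2+1$.

*Step 5: final convergence in case (b).* Now all $K$ matched units are settled. Put

$$g=a_0-b_0+\sum_{m>K}a_mf_{w_m},\qquad\tilde B^2=(a_0-b_0)^2+B^2.$$

Then $O-y=\sum_je_j-g$ and $\|g\|^2\ge\tilde B^2/3$. By (5) and the projection bounds,

$$(\tilde B^2)^+\le\tilde B^2-\tfrac23\eta\tilde B^2+2\eta(\delta\mathcal E+\mathrm{poly}\cdot\mathcal E^3)\tilde B+\|\Delta\mathbf W\|^2.$$

Combining this with (A.21) and (A.22), the change of $\sum_jV_j+\tilde B^2$ in one epoch is at most

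$$-\eta\big(\mathcal E^2+\tilde B^2/2\big)+\mathrm{poly}\cdot\|\Delta\mathbf W\|^2.$$

So the bound on the output weights persists, and $\sum_k\eta(\mathcal E^2+\tilde B^2)\le\mathrm{poly}$.

A unit $m>K$ moves by at most $\eta\tilde B(\delta\tilde B+\delta\mathcal E+\mathrm{poly}\cdot\mathcal E^3)$ per epoch, and hence by at most $\mathrm{poly}\cdot\sqrt\delta$ in total. Regularity therefore holds forever. Since $E\le\mathrm{poly}\cdot(\mathcal E^2+\tilde B^2)$, we get $E(\mathbf W^k)\to0$.

For the weights we use the theorem of Absil, Mahony and Andrews [1]. It states that a bounded sequence converges if $E$ is real analytic, $E(\mathbf W^k)-E(\mathbf W^{k+1})\ge c\|\nabla E(\mathbf W^k)\|\|\Delta\mathbf W^k\|$, and $E(\mathbf W^{k+1})=E(\mathbf W^k)$ implies $\Delta\mathbf W^k=0$. Both descent conditions follow from (A.15).

*Step 6: final convergence in case (a).* Let $\mathbf z$ collect $a_0-b_0$, the differences $(a_j-b_j,w_j-v_j)$ for $j\le K$, and the $a_m$ for $m>K$. After the last waiting period, $\|\mathbf z\|\le\mathrm{poly}\cdot\delta^{1/4}$.

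Let $D$ be the derivative of $y$ in $\mathbf z$ at $\mathbf z=0$, with the remaining exponents at their current values. By (A.1), up to exponentially small terms, $D^{\mathrm T}D$ is block diagonal with blocks $1$, $\frac12$ and $\frac12b_j^2L^{\mathrm T}L$. Thus $\|D\mathbf z\|^2\ge c\|\mathbf z\|^2/N$.

Both $y-O$ and the derivative of $y$ in the direction $\mathbf z$ equal $D\mathbf z+O(N\|\mathbf z\|^2)$. For $\|\mathbf z\|\le N^{-7}$ it follows that $\mathbf z\cdot\nabla_{\mathbf z}E\ge E\ge c\|\mathbf z\|^2/N$, and so $\|\nabla E\|^2\ge cE/N$. With (A.15) this gives

$$E^+\le(1-c\eta/N)E,\qquad\|\Delta\mathbf W\|\le C\sqrt N\big(\sqrt E-\sqrt{E^+}\big).$$

The remaining length of the trajectory is thus at most $\mathrm{poly}\cdot\delta^{1/4}$. The weights stay regular and in this neighbourhood, and they converge to a point of zero error. □

**Proof of Theorem 1.** By Lemma 5, with probability $1-O(N^{-1/20})$ the start is good and $|\ln A_K+N\ln2|\le N^{2/3}+1$. Lemma 7 then gives (i)–(iii). □

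**Proof of Theorem 2.** (i) Stop each run after $T=\lceil e^{2\nu N+3N^{2/3}}\rceil$ epochs. By Lemma 7, the run succeeds on the event described for tilted starts in Lemma 5. That event has tilted probability at least $1/2$. On it, the density (A.10) is $\Lambda_K^Ne^{-2\nu N+O(N^{2/3})}$. Its probability under (A4) is therefore at least $\Lambda_K^{-N}e^{2\nu N-O(N^{2/3})}$. Dividing $T$ by this probability bounds the expected cost by $\Lambda_K^Ne^{O(N^{2/3})}$.

(ii) We use a variance argument of the kind applied to parities in [12]. Put $\tilde O=O-\langle O,1\rangle$ and $Q(w)=\langle\tilde O,f_w\rangle$. The functions $w\mapsto e^{\pm\mathrm i\pi w\cdot\sigma}$ are orthonormal under (A4). Hence the tensor of $j$th derivatives satisfies

$$\mathbb E\|\nabla^jQ(w_m^0)\|^2\le\big(\pi^2(N+1)\big)^j2^{-N}\|\tilde O\|^2.$$

By Taylor's series and Minkowski's inequality, the supremum of $[\tilde O]_w$ over the points close to $w_m^0$ has second moment at most $\mathrm{poly}\cdot2^{-N}$. The same bound holds for $\bar A(w_m^0)$, $\bar A(2w_m^0)$ and $\bar A(w_m^0\pm w_l^0)$ with $l\ne m$, because $\mathbb E\cos^2t=1/2$. Let $Z$ be the maximum of all these quantities. Then $\mathbb EZ^2\le\mathrm{poly}\cdot2^{-N}$.

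Fix $T\ge0$, and suppose that $(1+T)Z^2\le N^{-q}$ for a sufficiently large absolute constant $q$. Put $\mathbf a=(a_0-\langle O,1\rangle,a_1,\dots,a_M)$. While all units are close to their starts, the Gram matrix of $1,f_{w_1},\dots,f_{w_M}$ is within $\mathrm{poly}\cdot Z$ of $\operatorname{diag}(1,\frac12,\dots,\frac12)$. So (5) gives

$$\|\mathbf a^k\|\le\mathrm{poly}\cdot(e^{-\eta k/3}+Z),\qquad\|\Delta w_m^k\|\le\eta\cdot\mathrm{poly}\cdot Z\|\mathbf a^k\|.$$

In $T$ epochs each unit moves by at most $\mathrm{poly}\cdot(Z+TZ^2)<N^{-7}$. All units therefore do stay close to their starts. During these epochs,

$$E\ge\tfrac12\|\tilde O\|^2-\langle\tilde O,y\rangle\ge\kappa^2/4-o(1)>\varepsilon.$$

Markov's inequality now gives $\mathbb P(T_\varepsilon\le T)\le\mathrm{poly}\cdot(1+T)2^{-N}$.

Sum this bound over the runs begun within a total budget of $k\ge1$ epochs, truncating the last run. The probability that the cost is at most $k$ is at most $\mathrm{poly}\cdot k\,2^{-N}$. Hence the expected cost is at least $2^N/\mathrm{poly}$. □

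**Proof of Corollary 3.** Convergence follows from Theorem 1. The matching in Lemma 5 gives $A_1=\max_m|A(w_m^0-v)|$. By (A.11), $\ln|\cos t|$ has mean $-\ln2$ and variance $\pi^2/12$ for uniform $t$. Lemma 7 and the central limit theorem then give the limit law. The statements on restarts follow from Theorem 2 and its proof, since $\Lambda_1=2$ and $e^{2\nu}=4/e$ when $K=1$. □

## References

[1] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005) 531–547.

[2] B. Barak, B.L. Edelman, S. Goel, S. Kakade, E. Malach, C. Zhang, Hidden progress in deep learning: SGD learns parities near the computational limit, arXiv:2207.08799, 2022.

[3] R. Durbin, D. Rumelhart, Product units: a computationally powerful and biologically plausible extension to backpropagation networks, Neural Comput. 1 (1989) 133–142.

[4] R. Ge, Y. Ren, X. Wang, M. Zhou, Understanding deflation process in over-parametrized tensor decomposition, Adv. Neural Inform. Process. Syst. 34 (2021).

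[5] A. Ismail, A.P. Engelbrecht, Global optimization algorithms for training product unit neural networks, in: Proceedings of the International Joint Conference on Neural Networks, vol. 1, 2000, pp. 132–137.

[6] D.J. Janson, J.F. Frenzel, Training product unit neural networks with genetic algorithms, IEEE Expert 8 (1993) 26–33.

[7] D. Kunin, G.L. Marchetti, F. Chen, D. Karkada, J.B. Simon, M.R. DeWeese, S. Ganguli, N. Miolane, Alternating gradient flows: a theory of feature learning in two-layer neural networks, arXiv:2506.06489, 2025.

[8] L.R. Leerink, C.L. Giles, B.G. Horne, M.A. Jabri, Learning with product units, Adv. Neural Inform. Process. Syst. 7 (1995) 537–544.

[9] M. Luby, A. Sinclair, D. Zuckerman, Optimal speedup of Las Vegas algorithms, Inform. Process. Lett. 47 (1993) 173–180.

[10] Y. Ren, E. Nichani, D. Wu, J.D. Lee, Emergence and scaling laws in SGD learning of shallow neural networks, arXiv:2504.19983, 2025.

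[11] I. Safran, O. Shamir, Spurious local minima are common in two-layer ReLU neural networks, in: Proceedings of the 35th International Conference on Machine Learning, 2018.

[12] S. Shalev-Shwartz, O. Shamir, S. Shammah, Failures of gradient-based deep learning, in: Proceedings of the 34th International Conference on Machine Learning, 2017.

[13] G. Tesauro, B. Janssens, Scaling relationships in back-propagation learning, Complex Systems 2 (1988) 39–44.

[14] D. Yarotsky, E. Golikov, Y. Gusev, Vanishing initialization turns diagonal tensor gradient flow into greedy matching, arXiv:2611.29484, 2026.

[15] C. Zhang, W. Wu, X.H. Chen, Y. Xiong, Convergence of BP algorithm for product unit neural networks with exponential weights, Neurocomputing (2008), doi:10.1016/j.neucom.2007.12.004.
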